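# Bandwidth of Multivariable Discrete-time Disturbance Observers: Unstable Sampling Zeros Far Below the Nyquist Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stability of a discrete-time disturbance observer (DT-DOB) for a scalar plant rests on the fact that sampling zeros stay away from $z=1$. We show that this fails for square invertible multivariable plants under zero-order hold. Each plant has a rational exponent $\alpha\in(0,1]$. If $\alpha<1$, sampling with a small period $\Delta$ creates an unstable zero at a frequency of order $\Delta^{-\alpha}$. Every rational exponent occurs, even for plants without finite zeros. We prove that all plants sharing the interactor of $P$ are free of such zeros if and only if $P(s)^{-1}H_k=O(s^{k+1})$ for every Markov parameter $H_k$. The worst exponent $\alpha^\star$ among these plants is found in closed form, except in a degenerate case. We then consider compact minimum phase families with known interactor, whose relative high-frequency gains have eigenvalues with positive real parts. A new discretization of the inverse model gives a robustly stable DT-DOB with bandwidth at least of order $\Delta^{-\alpha^\star}$. If the family contains a plant with the worst exponent, no linear time-invariant digital controller with bounded sensitivity improves this order.

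## 1 Introduction

A disturbance observer (DOB) makes an uncertain plant behave like a nominal model, using the inverse of that model and a low-pass Q-filter. In continuous time (CT), the bandwidth of a suitable Q-filter can be raised without limit when the plant is of minimum phase (Shim & Jo, 2009). A discrete-time (DT) implementation must also cope with the zeros created by sampling. For a scalar plant these tend to the roots of an Euler–Frobenius polynomial, and some are unstable once the relative degree exceeds two (Åström, Hagander, & Sternby, 1984).

Park, Lee, Joo, and Shim (2019) explained why such zeros need not destroy a DT-DOB. The intrinsic zeros, inherited from the CT plant, approach $z=1$ and govern the slow closed-loop modes. The sampling zeros keep their distance from $z=1$ and enter only the fast modes, which the Q-filter can stabilize. A bandwidth proportional to the sampling rate is therefore available for any bounded minimum phase family with known relative degree and gain sign. A similar two-scale splitting underlies the recent criterion of Liu, Wu, and Zhang (2026) for multivariable PID control.

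Less is known about the zeros of sampled multivariable plants. Grizzle and Shor (1988) analyzed the effect of sampling on the structure at infinity. Limiting zeros were studied by Hayakawa, Hosoe, and Ito (1983), Weller (1999), and Ishitobi (2000), whose work is the closest to ours. The explicit descriptions known to us restrict the structure at infinity, for instance by assuming decouplability. We know of no result deciding whether sampling zeros stay away from $z=1$ in general, or what bandwidth remains available if they do not.

This paper answers both questions for square invertible plants.

1. Sampling zeros can approach $z=1$ at a fractional power of the sampling period. Whenever they do, one of them is unstable. We characterize the interactors that allow this (Section 4).
2. For such a plant, the DT-DOB of Park et al. (2019) with forward, backward, or bilinear discretization tolerates no interval of gains under fast sampling. These zeros also limit the bandwidth of every linear time-invariant (LTI) digital controller (Section 5).
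3. Under a multivariable version of the usual DOB assumptions, a DT-DOB with a different inverse model attains the worst-case limit up to a constant factor (Section 6).

Section 7 shows that the phenomenon already occurs in a ring of five masses. Our tools are the classical aliasing formula, Newton's polygon, and the Poisson integral, together with an argument on modules of power series.

**Notation:** The imaginary unit is $j$, the unit vectors are $\mathbf e_i$, and $\operatorname{adj}$ is the adjugate. A square rational matrix is *biproper* if it and its inverse are proper. The superscript $\mathsf d$ marks DT objects and the subscript $\mathsf n$ marks nominal ones. The letter $c$ denotes positive constants that may change from line to line.

## 2 Problem Formulation

We study real plants with $n$ states, $m$ inputs, and $m$ outputs,
$$\dot x=Ax+B(u+d),\qquad y=Cx,\qquad P(s)=\sum_{k\ge1}H_ks^{-k},\quad H_k=CA^{k-1}B.$$
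Throughout, $\det P\not\equiv0$, and $\nu$ is the relative degree of $\det P$. Put $D(s)=\det(sI-A)$ and $N=D\det P$. The plant is of *minimum phase* if the polynomial $N$, of degree $n-\nu$, is Hurwitz.

Given a nominal model $P_{\mathsf n}$ of order $n_{\mathsf n}$, let $[P_{\mathsf n}]$ be the class of plants for which $P_{\mathsf n}^{-1}P$ is biproper. These are the plants with the same *interactor* as $P_{\mathsf n}$ (Wolovich & Falb, 1976), and they share the same $\nu$. Their relative high-frequency gain is $G_P=\lim_{s\to\infty}P_{\mathsf n}^{-1}P$.

**Assumption 1.** The uncertainty set $\mathcal P$ is a compact set of minimum phase triples $(A,B,C)$ of order $n$ with $P\in[P_{\mathsf n}]$. All eigenvalues of each $G_P$ have positive real parts. The model $P_{\mathsf n}$ is of minimum phase and is internally stabilized by a proper controller $K_{\mathsf n}(s)$.

For $m=1$, the conditions on $[P_{\mathsf n}]$ and $G_P$ say that the relative degree and the gain sign are known. The assumption is needed only in Section 6.

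The plant is connected to a zero-order hold (ZOH) and a sampler of period $\Delta$. In the incremental variable $\gamma=(z-1)/\Delta$ (Yuz & Goodwin, 2014), its exact model is
$$P^{\mathsf d}=C(\gamma I-A_\Delta)^{-1}B_\Delta,\qquad A_\Delta=\frac{e^{A\Delta}-I}{\Delta},\quad B_\Delta=\frac1\Delta\int_0^\Delta e^{A\rho}B\,d\rho .$$
Put $D^{\mathsf d}=\det(\gamma I-A_\Delta)$ and $N^{\mathsf d}=D^{\mathsf d}\det P^{\mathsf d}$. The coefficients of these polynomials in $\gamma$ are entire in $\Delta$, and at $\Delta=0$ the polynomials equal $D$ and $N$. Thus $n-\nu$ roots of $N^{\mathsf d}$ tend to those of $N$. These are the *intrinsic zeros*, and the other roots are the *sampling zeros*.

The DT-DOB-based controller is
$$u^{\mathsf d}=K_{\mathsf n}^{\mathsf d}(r^{\mathsf d}-y^{\mathsf d})-Q^{\mathsf d}(F^{\mathsf d}y^{\mathsf d}-u^{\mathsf d}),\tag{1}$$
where $r^{\mathsf d}$ is the reference, $Q^{\mathsf d}$ is a strictly proper scalar filter, and $F^{\mathsf d}$ is a discretization of $P_{\mathsf n}^{-1}$ with $Q^{\mathsf d}F^{\mathsf d}$ proper. Its feedback part is $u^{\mathsf d}=-K^{\mathsf d}y^{\mathsf d}$ with
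$$K^{\mathsf d}=(1-Q^{\mathsf d})^{-1}(K_{\mathsf n}^{\mathsf d}+Q^{\mathsf d}F^{\mathsf d}).$$

For any proper stabilizing $K^{\mathsf d}$, let $S=(I+K^{\mathsf d}P^{\mathsf d})^{-1}$. The *peak* is $M_S=\sup_{|z|\ge1}\|S(z)\|\ge1$. The *bandwidth* $\omega_B$ is the largest number in $[0,\pi/\Delta]$ such that $\|S(e^{j\omega\Delta})\|\le1/2$ for $|\omega|<\omega_B$. Our aim is to find how fast $\omega_B$ can grow as $\Delta\to0^+$ while $M_S$ stays bounded.

## 3 Basics on Multivariable Sampled-data Systems

Write $z=e^{s\Delta}$ and introduce
$$t=1/s,\qquad p=s\Delta .$$
Both variables are small exactly when $1\ll|s|\ll1/\Delta$, the range between the slow and the fast time scales. For $k\ge1$, define
$$x_k(p)=1+\sum_{l\ne0}\Big(\frac{p}{p+2\pi jl}\Big)^{k+1},\qquad q_k=\begin{cases}k+1,&k\text{ odd},\\ k+2,&k\text{ even}.\end{cases}$$
For a vector or matrix series $v=\sum_{k\ge1}v_kt^k$, let $\mathcal Xv=\sum_{k\ge1}x_k(p)v_kt^k$.

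**Lemma 1.**

(a) *$\mathcal XP$ is holomorphic for $|t|\,\|A\|<1$, $|p|<\pi$, and there $P^{\mathsf d}=p^{-1}(1-e^{-p})\,\mathcal XP$.*

(b) *$x_k$ is even. Both $x_k-1$ and $x_{k+1}-x_k$ vanish at $p=0$ to order exactly $q_k$.*

(c) *$x_k>0$ on $(0,\pi)$. The functions $x_k/x_{k+1}$, $k\ge1$, are linearly independent on every open subinterval.*

**PROOF.** For strictly proper $P$, the aliasing formula (Braslavsky, Meinsma, Middleton, & Freudenberg, 1997) reads
$$P^{\mathsf d}=\frac{1-e^{-s\Delta}}{\Delta}\sum_{l\in\mathbb Z}\frac{P(s_l)}{s_l},\qquad s_l=s+\frac{2\pi jl}{\Delta}.$$
For $|p|<\pi$ and $l\neq0$ we have $|s_l|\ge(2|l|-1)|s|$. Hence the $x_k$ are uniformly bounded, and inserting the Markov series gives (a).

Replacing $l$ by $-l$ shows that $x_k$ is even. The number $\eta_q=\sum_{l\ne0}(2\pi jl)^{-q}$ is nonzero exactly for even $q$, and
$$x_k=1+\eta_{k+1}p^{k+1}-(k+1)\eta_{k+2}p^{k+2}+O(p^{k+3}).\tag{2}$$
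The leading coefficient of $x_{k+1}-x_k$ is therefore $-\eta_{k+1}$ for odd $k$ and $(k+2)\eta_{k+2}$ for even $k$. This proves (b).

The ZOH model of $s^{-k}$ is $\Delta^k\mathrm B_{k-1}(z)/(k!(z-1)^k)$, where $\mathrm B_{k-1}$ is the Euler–Frobenius polynomial of degree $k-1$, which has positive coefficients (Åström et al., 1984). By (a), $x_k>0$ and
$$\frac{x_k}{x_{k+1}}=(k+1)\,\frac{e^p-1}{p}\,\frac{\mathrm B_{k-1}(e^p)}{\mathrm B_k(e^p)}.$$
The roots of consecutive $\mathrm B_k$ are real and strictly interlace (Weller, Moran, Ninness, & Pollington, 2001). So $\mathrm B_{k-1}/\mathrm B_k$ has a pole that no earlier ratio has, and (c) follows. ∎

For $\beta\ge0$, give the monomial $t^ip^q$ the *weight* $i+\beta q$. A power series in $p$, whose coefficients are Laurent series in $t$, is *$\beta$-admissible* if all its monomials have nonnegative weight. Admissibility is preserved by sums, products, and inversion of series of the form $I+O(p)$.

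By Lemma 1,
$$\delta_P:=\frac{\det\mathcal XP}{\det P}=1+\sum_{i\ge-\nu}\ \sum_{q=2,4,\dots}\delta_{iq}t^ip^q,$$
and $t^\nu\delta_P$ is holomorphic at the origin. Define
$$\beta(P)=\max\big(\{0\}\cup\{-i/q:\delta_{iq}\ne0\}\big),\qquad \alpha(P)=\frac1{1+\beta(P)}.$$
The maximum exists because only finitely many fractions $-i/q$ with $i\ge-\nu$ exceed any given positive number. It is the least $\beta$ for which $\delta_P$ is admissible. We call $\alpha(P)$ the *sampling exponent* of $P$. Every scalar plant has $\alpha(P)=1$.

## 4 Location of Sampling Zeros under Fast Sampling

We first show that the exponent locates the slowest sampling zeros, and that these cannot all be stable when $\alpha(P)<1$.

**Theorem 2.** *Let $\alpha=\alpha(P)$.*

(a) *There are $R,\varepsilon>0$ such that, for $\Delta\le1$, $P^{\mathsf d}$ has no zero $e^{s\Delta}$ with $R\le|s|\le\varepsilon\Delta^{-\alpha}$. In particular, if $\alpha=1$, the sampling zeros avoid a fixed neighborhood of $z=1$ for all small $\Delta$.*

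(b) *If $\alpha<1$, there is $\zeta$ with $\operatorname{Re}\zeta>0$ such that, for all small $\Delta$, $P^{\mathsf d}$ is finite and singular at a point*
$$z_\Delta=\exp\big((\zeta+o(1))\Delta^{1-\alpha}\big).$$

**PROOF.** If $\alpha=1$, then $\delta_P$ is holomorphic at the origin with value $1$, which gives (a). Now let $\beta=\beta(P)>0$ and write
$$\delta_P=\delta^+(t,p)+\sum_{i=1}^{\nu}t^{-i}f_i(p),$$
where $\delta^+$ is holomorphic, $\delta^+(0,0)=1$, and $f_i(p)=O(|p|^{i/\beta})$. With $w=s\Delta^\alpha$ we have $|p|\le|w|$ and $|t|^{-1}|p|^{1/\beta}=|w|^{1/(1-\alpha)}$. Thus $\delta_P$ is close to $1$ when $|t|$ and $|w|$ are small, which proves (a).

Next, $t^ip^q=w^{q-i}\Delta^{\alpha(i+\beta q)}$. As $\Delta\to0^+$, $\delta_P$ therefore converges, locally uniformly in $w\ne0$, to the nonconstant polynomial
$$\Psi_{\sf mid}(w)=1+\sum_{i+\beta q=0}\delta_{iq}w^{q-i}.$$
In this sum $q\ge2$ and $i\le-1$, so the terms $w$ and $w^2$ are absent. By Newton's identities, the reciprocals $\lambda_l$ of the roots satisfy
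$$\sum\lambda_l=\sum\lambda_l^2=0 .$$
If every $\operatorname{Re}\lambda_l\le0$, the first identity would make all $\lambda_l$ imaginary, and the second sum would be negative. Hence $\Psi_{\sf mid}$ has a root $\zeta$ with $\operatorname{Re}\zeta>0$. Hurwitz's theorem and Lemma 1(a) give (b). ∎

We call the zeros in Item (b) *intermediate zeros*. They are much faster than the plant, yet much slower than the sampler.

A robust design must account for the whole class $[P_{\mathsf n}]$. Put
$$\beta^\star=\max_{P\in[P_{\mathsf n}]}\beta(P),\qquad\alpha^\star=\frac1{1+\beta^\star}.$$
This maximum exists for the same reason as before. The next lemma shows that $\beta^\star$ controls a whole matrix, and that it is attained arbitrarily near any plant of the class.

**Lemma 3.**

(a) *For every proper real rational $m\times m$ matrix $U$, the matrix*
$$Y_U=\operatorname{adj}(\mathcal XP_{\mathsf n})\,\mathcal X(P_{\mathsf n}U)/\det P_{\mathsf n}$$
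*is $\beta^\star$-admissible.*

(b) *For every $P\in[P_{\mathsf n}]$ there is a stable strictly proper $E$ such that $\alpha(P(I+\epsilon E))=\alpha^\star$ for all but finitely many real $\epsilon$.*

**PROOF.** For small $\epsilon\neq0$, the plant $P_\epsilon=P_{\mathsf n}(I+\epsilon U\mathbf e_l\mathbf e_i^\top)$ belongs to $[P_{\mathsf n}]$. It differs from $P_{\mathsf n}$ only in column $i$, so Cramer's rule gives
$$\frac{\det P_\epsilon}{\det P_{\mathsf n}}\,\delta_{P_\epsilon}=\delta_{P_{\mathsf n}}+\epsilon\,(Y_U)_{il}.$$
The first factor on the left is a power series in $t$, and (a) follows.

For (b), let $PU$ attain $\beta^\star$. A constant right factor does not change $\delta_{PU}$, so we may take $U(\infty)=I$. The number $\beta(PU)$ is determined by the terms of $t^{-\nu}\det\mathcal X(PU)$ with negative powers of $t$. These involve only the first $\nu$ Taylor coefficients of $U$ in $t$. Choose a stable $E$ for which $I+E$ has the same coefficients. If $\beta^\star>0$, a coefficient responsible for it becomes, for $P(I+\epsilon E)$, a polynomial in $\epsilon$ that is nonzero at $\epsilon=1$. If $\beta^\star=0$, there is nothing to prove. ∎

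For small $\epsilon$, the perturbation in (b) preserves both $G_P$ and the minimum phase property.

To compute $\alpha^\star$, let $H_k$ now denote the Markov parameters of $P_{\mathsf n}$. Define $\mu_k$ as the least nonnegative integer such that
$$P_{\mathsf n}(s)^{-1}[H_1\ \cdots\ H_k]=O(s^{k+1+\mu_k})\quad\text{as }s\to\infty .$$
Since $P_{\mathsf n}^{-1}=O(s^\nu)$, we have $\mu_k=0$ for $k\ge\nu-1$.

**Lemma 4.** *Let $\beta_0=\max_k\mu_k/q_k$. Then $\beta^\star\le\beta_0$. Equality holds if some maximizing index $k$ shares its value $q_k$ with no other maximizing index.*

**PROOF.** See the Appendix. ∎

The following theorem adds a criterion that has no exceptional case.

**Theorem 5.** *No plant in $[P_{\mathsf n}]$ has intermediate zeros, that is, $\alpha^\star=1$, if and only if*
$$P_{\mathsf n}(s)^{-1}H_k=O(s^{k+1})\quad\text{for all }k\ge1.\tag{3}$$
*In general,*
$$\alpha^\star\ge\min_k\frac{q_k}{q_k+\mu_k},\tag{4}$$
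*with equality except possibly when the minimizing indices all come in pairs $\{2l,2l+1\}$.*

**PROOF.** Condition (3) says that all $\mu_k$ vanish. So Lemma 4 proves everything except the necessity of (3).

Let $\mathcal O=\mathbb R[[t]]$ and $\Lambda=P_{\mathsf n}\mathcal O^m$. By the Smith form, the column module of a matrix over $\mathcal O$ whose determinant has order $\nu$ contains $t^\nu\mathcal O^m$ and has real codimension $\nu$ in $\mathcal O^m$. This applies to $\Lambda$.

Suppose that $\beta^\star=0$. Fix a small $p>0$ and set $x_0=1$, so that $\mathcal X$ is a real-linear bijection of $\mathcal O^m$. Since $\delta_{P_{\mathsf n}}$ is holomorphic and nonzero at the origin, $\det\mathcal XP_{\mathsf n}$ has order exactly $\nu$ in $t$. Hence $\Lambda'=(\mathcal XP_{\mathsf n})\mathcal O^m$ also contains $t^\nu\mathcal O^m$ and has codimension $\nu$.

By Lemma 3(a) with $U=t^lI$, we have $\mathcal X(t^lP_{\mathsf n}\mathbf e_i)\in\Lambda'$. The vectors $t^lP_{\mathsf n}\mathbf e_i$ together with $t^\nu\mathcal O^m$ span $\Lambda$ over $\mathbb R$, so $\mathcal X\Lambda\subset\Lambda'$. The codimensions agree, and therefore $\mathcal X\Lambda=\Lambda'$.

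In particular, $\mathcal X\Lambda$ is closed under multiplication by $t$. It follows that
$$\mathcal X^{-1}\big(t\,\mathcal XP_{\mathsf n}\mathbf e_i\big)=\sum_{k\ge1}\frac{x_k(p)}{x_{k+1}(p)}\,t^{k+1}H_k\mathbf e_i\in\Lambda$$
for all small $p>0$. Modulo $\Lambda$ the sum is finite. By Lemma 1(c), each $t^{k+1}H_k\mathbf e_i$ lies in $\Lambda$, which is (3). ∎

**Remark 6.** Suppose that $P_{\mathsf n}$ has a vector relative degree, so that $\operatorname{diag}(s^{\nu_i})P_{\mathsf n}$ is biproper. Row $i$ of $H_k$ vanishes for $k<\nu_i$, whence $P_{\mathsf n}^{-1}H_k=O(s^k)$. This explains why intermediate zeros are not seen in the decouplable case. Theorem 5 shows that exactly one further power of $s$ can be afforded.

## 5 Consequences for Digital Controllers

### 5.1 Conventional Discretizations

The forward difference, backward difference, and bilinear methods substitute $s=\sigma(z)/\Delta$, with $\sigma=z-1$, $(z-1)/z$, and $2(z-1)/(z+1)$, respectively. The Q-filters of Park et al. (2019) have a fixed order and a monic denominator. Their coefficients converge as $\Delta\to0^+$, and the limiting numerator and denominator take the same nonzero value at $z=1$. No filter of this class copes with an intermediate zero.

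**Proposition 7.** *Let $P\in[P_{\mathsf n}]$ have $\alpha(P)<1$. In (1), let $F^{\mathsf d}=P_{\mathsf n}(\sigma/\Delta)^{-1}$ and $K^{\mathsf d}_{\mathsf n}=K_{\mathsf n}(\sigma/\Delta)$ with $K_{\mathsf n}$ proper, and let $Q^{\mathsf d}$ belong to the above class. Fix distinct gains $g_0,\dots,g_m$. Then, for every sufficiently small $\Delta$, at least one of the plants $g_iP$ is not internally stabilized.*

**PROOF.** Fix $z=e^p$ with small $p>0$, so that $t=\Delta/p$. Because $\delta_P$ contains a negative power of $t$, we have $\Delta^{-\nu}|\det P^{\mathsf d}(z)|\to\infty$. On the other hand,
$$K^{\mathsf d}=(1-Q^{\mathsf d})^{-1}\big(Q^{\mathsf d}I+(K_{\mathsf n}P_{\mathsf n})(\sigma/\Delta)\big)P_{\mathsf n}(\sigma/\Delta)^{-1},$$
so $|\det K^{\mathsf d}(z)|\ge c\Delta^{-\nu}$. Thus $|\det K^{\mathsf d}P^{\mathsf d}|\to\infty$ at every point of an interval $(1,1+\varepsilon)$.

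Suppose that all $g_iP$ are stabilized along a sequence $\Delta\to0^+$. Then
$$\det(I+g_iK^{\mathsf d}P^{\mathsf d})=\Psi_i/\Psi_{\sf ol},$$
where the closed-loop polynomials $\Psi_i$ and the open-loop polynomial $\Psi_{\sf ol}$ are monic in $z$, with degrees at most a fixed $\bar n$. Each $\Psi_i$ is Schur, and hence uniformly bounded on the interval.

Fix $\bar n+1$ points of the interval. By Lagrange interpolation, $|\Psi_{\sf ol}|\ge c$ at one of them. At that point the polynomial $g\mapsto\det(I+gK^{\mathsf d}P^{\mathsf d})$ is bounded at $m+1$ fixed values. Its coefficient of $g^m$, which is $\det K^{\mathsf d}P^{\mathsf d}$, is then bounded too. This is a contradiction. ∎

### 5.2 Bandwidth of Arbitrary LTI Controllers

The Poisson argument of Freudenberg and Looze (1985), in the subharmonic form of Boyd and Desoer (1985), turns Theorem 2 into a bound that does not depend on the controller structure.

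**Proposition 8.** *For each plant $P$ there is $c$ such that, for all small $\Delta$, every proper internally stabilizing LTI controller satisfies*
$$\omega_B\le c\,\Delta^{-\alpha(P)}\log_2(2M_S).$$

**PROOF.** Since $\omega_B\le\pi/\Delta$, we may assume that $\alpha=\alpha(P)<1$ and $\phi:=\omega_B\Delta>0$. Take $u_0\ne0$ with $P^{\mathsf d}(z_\Delta)u_0=0$. As $S=I-SK^{\mathsf d}P^{\mathsf d}$ and $SK^{\mathsf d}$ is stable, $S(z_\Delta)u_0=u_0$.

Let $\theta$ be the harmonic measure at $z_\Delta$ of the arc $\{e^{j\vartheta}:\phi\le|\vartheta|\le\pi\}$. Subharmonicity of $\log\|S\|$ outside the unit disk gives
$$0\le\theta\log M_S-(1-\theta)\log2,$$
that is, $1\le\theta\log_2(2M_S)$.

Put $\rho=|z_\Delta-1|=O(\Delta^{1-\alpha})$. If $\phi\ge\pi\rho$, then on this arc
$$\frac{|z_\Delta|^2-1}{|z_\Delta-e^{j\vartheta}|^2}\le\frac{3\pi^2\rho}{\vartheta^2},$$
so $\theta\le3\pi\rho/\phi$. The last bound is trivial if $\phi<\pi\rho$. Hence $\omega_B\Delta\le3\pi\rho\log_2(2M_S)$. ∎

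When $\alpha<1$, a bandwidth equal to a fixed fraction of the Nyquist frequency thus forces a peak of at least $\exp(c\Delta^{\alpha-1})$.

## 6 Design Guideline for the Optimal Order of Bandwidth

We now construct a DT-DOB that meets this bound. Lemma 3(a) suggests keeping the adjugate of the exact sampled model, while Theorem 2 forbids inverting its zero polynomial. We therefore set
$$F^{\mathsf d}=\frac{D_{\mathsf n}^{\mathsf d}\operatorname{adj}P_{\mathsf n}^{\mathsf d}}{N_{\mathsf n}(\gamma)}=\frac{N_{\mathsf n}^{\mathsf d}}{N_{\mathsf n}(\gamma)}\,(P_{\mathsf n}^{\mathsf d})^{-1},\qquad K_{\mathsf n}^{\mathsf d}=K_{\mathsf n}(\gamma).\tag{5}$$
Leaving unstable zeros uninverted is a familiar device (Tomizuka, 1987). The point of (5) is that the error stays controlled for every plant with the same interactor.

The Q-filter is
$$Q^{\mathsf d}=\frac{a}{\Gamma(\Gamma+1)^{\nu-1}+a},\qquad\Gamma=\tau\gamma,\qquad\tau=\psi\Delta^{\alpha^\star}.\tag{6}$$
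Following the low-gain rule of Shim and Jo (2009), choose $a>0$ so that
$$\Gamma(\Gamma+1)^{\nu-1}+a\lambda\tag{7}$$
is Hurwitz for $\lambda=1$ and for all eigenvalues $\lambda$ of all $G_P$, $P\in\mathcal P$. Any small $a$ will do. Indeed, these $\lambda$ form a compact subset of the open right half-plane, one root of (7) is $-a\lambda+O(a^2)$, and the others are near $-1$.

Up to sign, the entries of $D_{\mathsf n}^{\mathsf d}\operatorname{adj}P_{\mathsf n}^{\mathsf d}$ are minors of the sampled system matrix. They are polynomials in $\gamma$ of degree at most $n_{\mathsf n}$, with coefficients entire in $\Delta$. In particular, $Q^{\mathsf d}F^{\mathsf d}$ is proper.

**Lemma 9.** *Under Assumption 1 there are $c$ and $R_0\ge1$ such that, for $P\in\mathcal P$, $\Delta\le1$, and $|\gamma|\ge R_0$,*
$$\|F^{\mathsf d}P^{\mathsf d}-G_P\|\le c\,(|\gamma|^{-1}+w+w^\nu),\qquad w=|\gamma|\Delta^{\alpha^\star}.$$

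**PROOF.** Let $h=n+n_{\mathsf n}-\nu$ and write
$$\Pi=(D_{\mathsf n}^{\mathsf d}\operatorname{adj}P_{\mathsf n}^{\mathsf d})(D^{\mathsf d}P^{\mathsf d})=\sum_{l=-h}^{\nu-1}\Pi_l(\Delta)\gamma^{h+l}.$$
Then $F^{\mathsf d}P^{\mathsf d}=\Pi/(N_{\mathsf n}D^{\mathsf d})$. Uniformly in $P$ and $\Delta$, the denominator equals $g_{\mathsf n}\gamma^h(1+O(|\gamma|^{-1}))$, where $g_{\mathsf n}$ is the leading coefficient of $N_{\mathsf n}$. At $\Delta=0$ the quotient is $P_{\mathsf n}^{-1}P$, so $\Pi_0(0)=g_{\mathsf n}G_P$.

By Lemma 1(a), with $U=P_{\mathsf n}^{-1}P$,
$$\gamma^{-h}\Pi=\frac{D_{\mathsf n}^{\mathsf d}}{\gamma^{n_{\mathsf n}}}\cdot\frac{D^{\mathsf d}}{\gamma^{n}}\cdot\gamma^\nu\det P_{\mathsf n}(s)\cdot\Big(\frac{1-e^{-p}}p\Big)^m\cdot Y_U .$$
Since $\Delta=tp$ and $1/\gamma=tp/(e^p-1)$, the four scalar factors are holomorphic at $(t,p)=(0,0)$. By Lemma 3(a), $\gamma^{-h}\Pi$ is $\beta^\star$-admissible.

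Pass to the variables $\bar t=1/\gamma$ and $\bar p=e^p-1$. Each old variable equals the new one times a power series in $\bar p$ with constant term $1$, so admissibility is preserved. The monomial $\gamma^l\Delta^q=\bar t^{\,q-l}\bar p^{\,q}$ has nonnegative weight exactly when $q\ge\alpha^\star l$. Hence, for $l\ge1$, $\Pi_l$ vanishes at $\Delta=0$ to order at least $\alpha^\star l$.

Cauchy's estimates and the compactness of $\mathcal P$ now give $\|\Pi_l(\Delta)\gamma^l\|\le cw^l$ for $l\ge1$, and $\|\Pi_0(\Delta)-\Pi_0(0)\|\le c\Delta\le cw$. The terms with $l<0$ are $O(|\gamma|^{-1})$. ∎

**Theorem 10.** *Suppose that Assumption 1 holds. For each sufficiently large $\psi$ there are $\overline\Delta,M>0$ such that, for $\Delta<\overline\Delta$, the DT-DOB (1), (5), (6) internally stabilizes every $P\in\mathcal P$, and*
$$\|S(e^{j\omega\Delta})\|\le M\min\{1,\ \psi\Delta^{\alpha^\star}|\omega|\}.$$
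*If every $P\in\mathcal P$ equals $P_{\mathsf n}G$ for a constant matrix $G$, the same holds with $\alpha(P_{\mathsf n})$ in place of $\alpha^\star$, here and in (6).*

**PROOF.** We have $S=(1-Q^{\mathsf d})\Xi^{-1}$, where
$$\Xi=(1-Q^{\mathsf d})I+Q^{\mathsf d}F^{\mathsf d}P^{\mathsf d}+K_{\mathsf n}(\gamma)P^{\mathsf d}.$$
Let $K_{\mathsf n}=C_c(sI-A_c)^{-1}B_c+J_c$ be a minimal realization, and let $D_c=\det(sI-A_c)$. Then $\Xi$ is the Schur complement of the first two block rows and columns in
$$\mathcal M_\Delta=\begin{bmatrix}\gamma I-A_\Delta&0&-B_\Delta\\-B_cC&\gamma I-A_c&0\\(J_c+Q^{\mathsf d}F^{\mathsf d})C&C_c&(1-Q^{\mathsf d})I\end{bmatrix}.$$
Up to a constant, the closed-loop characteristic polynomial is $\det\mathcal M_\Delta=D^{\mathsf d}D_c\det\Xi$ times the pole polynomials of the blocks $Q^{\mathsf d}I$ and $Q^{\mathsf d}F^{\mathsf d}$. We treat these blocks first, and then large and bounded $\gamma$.

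*The filter blocks.* Let $\Delta\le1$. The region $|z|\ge1$ is $|\Gamma+\tau/\Delta|\ge\tau/\Delta$. If $\psi\ge\psi_0$, it is contained in $\Omega=\{|\Gamma+\psi_0|\ge\psi_0\}$. The roots of all the polynomials (7) form a compact subset of the open left half-plane, so we can fix $\psi_0\ge1$ such that $\Omega$ contains none of them.

Then $Q^{\mathsf d}$ is stable. So is $Q^{\mathsf d}F^{\mathsf d}$ for small $\Delta$, because $N_{\mathsf n}$ is Hurwitz. With $\Xi_0=(1-Q^{\mathsf d})I+Q^{\mathsf d}G_P$, we have on $\Omega$
$$\|\Xi_0^{-1}\|\le c,\qquad|Q^{\mathsf d}|\le c(1+|\Gamma|)^{-\nu},\qquad|1-Q^{\mathsf d}|\le c\min\{1,|\Gamma|\},\tag{8}$$
where $c$ is independent of $P$, $\psi$, and $\Delta$.

*Large $\gamma$.* Here $\|K_{\mathsf n}(\gamma)P^{\mathsf d}\|\le c/|\gamma|$. Since $w=|\Gamma|/\psi$, Lemma 9 and (8) give
$$\|\Xi-\Xi_0\|\le c\,(|\gamma|^{-1}+\psi^{-1}).$$
Fix $R$ and $\psi$ large. For $|z|\ge1$ and $|\gamma|\ge R$, the inverse $\Xi^{-1}$ is then uniformly bounded and $D^{\mathsf d}D_c\ne0$.

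*Bounded $\gamma$.* If $|z|\ge1$ and $|\gamma|\le R$, then $\operatorname{Re}\gamma\ge-\Delta R^2/2$. On a neighborhood of the half-disk $\{|\gamma|\le R,\ \operatorname{Re}\gamma\ge0\}$, we have $Q^{\mathsf d}\to1$ and $F^{\mathsf d}\to P_{\mathsf n}(\gamma)^{-1}$ uniformly as $\Delta\to0^+$. So $\mathcal M_\Delta$ converges, uniformly in $P$, to a matrix with determinant
$$DD_c\det(P_{\mathsf n}^{-1}+K_{\mathsf n})\det P=\frac{N}{N_{\mathsf n}}\,D_{\mathsf n}D_c\det(I+K_{\mathsf n}P_{\mathsf n}).$$
By Assumption 1, this has no zero on the half-disk. By compactness, $\mathcal M_\Delta^{-1}$ is uniformly bounded on $\{|z|\ge1,\ |\gamma|\le R\}$ for small $\Delta$. So is its last diagonal block $\Xi^{-1}$.

Thus no closed-loop pole lies in $|z|\ge1$, and $\|S\|\le c|1-Q^{\mathsf d}|$ there. The bound follows from (8), because $|\gamma|\le|\omega|$ at $z=e^{j\omega\Delta}$.

Finally, if $U=G$ is constant, then $Y_U=\delta_{P_{\mathsf n}}G$. Lemma 9 then holds with $\alpha(P_{\mathsf n})$, and the rest of the proof is unchanged. ∎

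Proposition 8 and Theorem 10 together solve the problem of Section 2.

**Corollary 11.** *Suppose that Assumption 1 holds and that $\mathcal P$ contains a plant with $\alpha(P)=\alpha^\star$. Fix a sufficiently large $M$. Among LTI digital controllers that stabilize every $P\in\mathcal P$ with $M_S\le M$, the best worst-case bandwidth is $\Theta(\Delta^{-\alpha^\star})$ as $\Delta\to0^+$, and the proposed DT-DOB attains this order. It is of the order of the sampling rate if and only if (3) holds.*

By Lemma 3(b), an arbitrarily weak dynamic coupling of the inputs can supply the required plant. The last part of Theorem 10 also shows that the exponent in Proposition 8 is sharp for each individual minimum phase plant.

**Remark 12.** The proof of Theorem 10, with $\Delta=0$ and $\tau\to0^+$, shows that the CT-DOB achieves any bandwidth with a bounded peak under Assumption 1. The limitation is therefore caused by sampling alone. In the setting of Corollary 11, a bandwidth $\omega_B$ requires a sampling rate of order $\omega_B^{1/\alpha^\star}$.

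## 7 Examples: Integrator Chains and a Ring of Masses

### 7.1 Example 1: Every Rational Exponent Occurs

For odd $k$ and an integer $b\ge0$, let
$$P_{\mathsf n}=\frac1{s^k}\begin{bmatrix}1&s^{-1}\\ s^{-1}&s^{-2}+s^{-2-b}\end{bmatrix}.$$
Its inverse is a polynomial matrix, so it has no finite zeros. Here
$$\delta_{P_{\mathsf n}}=x_kx_{k+2+b}+t^{-b}(x_kx_{k+2}-x_{k+1}^2),$$
and by (2) the last bracket starts with $\eta_{k+1}p^{k+1}$. Moreover, $\mu_l=0$ for $l<k$ and $\mu_l\le b$ for $l\ge k$. With (4), this gives
$$\alpha(P_{\mathsf n})=\alpha^\star=\frac{k+1}{k+1+b},$$
which runs through all rational numbers in $(0,1]$. For $b=0$, (3) holds although the plant has no vector relative degree.

The case $k=b=1$ can be checked directly:
$$\det P_{\mathsf n}^{\mathsf d}=\frac{\Delta^4\big(\Delta(z^3+11z^2+11z+1)-2(z-1)^3\big)}{24(z-1)^5}.$$
All three sampling zeros tend to $1$. One of them is $1+(12\Delta)^{1/3}(1+o(1))$.

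### 7.2 Example 2: Ring of Masses and Springs

Join $\ell\ge5$ masses in a ring by springs, with arbitrary positive masses and stiffnesses. Apply forces to masses $1$ and $2$, and measure the positions of masses $1$ and $\ell$.

Let $T(s)$ be the dynamic stiffness matrix. By Jacobi's identity, $\det P\cdot\det T$ equals, up to sign, the minor of $T$ with rows $3,\dots,\ell$ and columns $2,\dots,\ell-1$. This submatrix is triangular with a constant nonzero diagonal. So the plant has no finite zeros, and $\nu=2\ell$.

The shortest paths from the forces to the sensors give
$$P_{11}\sim a_{11}t^2,\qquad P_{12},P_{21}=O(t^4),\qquad P_{22}\sim a_{22}t^6,$$
with $a_{11},a_{22}>0$. By (2), $x_2=1-p^4/240+O(p^6)$, and $x_k=1+O(p^6)$ for $k\ge4$. Hence
$$\det\mathcal XP-\det P=-\frac{a_{11}a_{22}}{240}\,t^8p^4\,\big(1+O(|t|+|p|)\big),$$
and therefore
$$\alpha(P)=\frac2{\ell-2}$$
for all parameter values. The effect comes from the interconnection and needs no tuning of parameters.

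For unit masses and stiffnesses, $\Psi_{\sf mid}=1-w^{2\ell-4}/240$. There is thus an unstable zero at $s\sim(240/\Delta^4)^{1/(2\ell-4)}$. For $\ell=10$ and $\Delta=10^{-3}$, this leading term is about $8$ rad/s, against a Nyquist frequency of about $3142$ rad/s. For this ring, doubling the frequency of the zero asymptotically requires sampling sixteen times faster.

## 8 Conclusion

The division of sampled zeros into slow intrinsic zeros and fast sampling zeros is incomplete for multivariable plants. A third kind can occur, it always includes an unstable zero, and condition (3) identifies the interactors that exclude it. Under the hypotheses of Corollary 11, the worst sampling exponent determines the optimal order of robust bandwidth, and a DT-DOB built from the exact adjugate and the CT zero polynomial attains it. We have not determined the optimal constant, or a closed form for $\alpha^\star$ in the paired case of Theorem 5.

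## Appendix A. Proof of Lemma 4

Let $\mathcal O=\mathbb R[[t]]$ and $\Lambda=P_{\mathsf n}\mathcal O^m$, which equals $P\mathcal O^m$ for every $P\in[P_{\mathsf n}]$. For $v=\sum v_kt^k$, put $\pi_kv=v_kt^k$, and define
$$\Lambda_0=\{v\in\mathcal O^m:\pi_kv\in\Lambda\text{ for all }k\}.$$
This is an $\mathcal O$-module with $t^\nu\mathcal O^m\subset\Lambda_0\subset\Lambda$. Hence $\Lambda_0=L\mathcal O^m$ for a nonsingular matrix $L$. Since $\pi_k\Lambda=t^k\operatorname{Im}[H_1\ \cdots\ H_k]$, the definition of $\mu_k$ gives
$$t\,\pi_k\Lambda\subset t^{-\mu_k}\Lambda_0,\tag{A.1}$$
where we set $\mu_0=0$. Put $\bar\mu_k=\max\{\mu_{k-1},\mu_k\}$. As $q_k$ is nondecreasing, $\bar\mu_k\le\beta_0q_k$.

*The inequality.* Fix $P\in[P_{\mathsf n}]$, now with its own Markov parameters $H_k$, and let $Z_k=t^kH_kP^{-1}$. Write $v\in\Lambda$ as $P(u_0+tu')$, with $u_0$ constant and $u'\in\mathcal O^m$. By (A.1),
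$$Z_kv-\pi_kv=t^{k+1}H_ku'-t\,\pi_{k-1}(Pu')\in t^{-\bar\mu_k}\Lambda_0.\tag{A.2}$$
For $v\in\Lambda_0$ we have $\pi_kv\in\Lambda_0$, so $Z_k\Lambda_0\subset t^{-\bar\mu_k}\Lambda_0$.

Let $Z=\sum_k(x_k-1)Z_k$, so that $\mathcal XP=(I+Z)P$. By Lemma 1(b), $L^{-1}ZL$ is $\beta_0$-admissible. Hence so is $\delta_P=\det(I+L^{-1}ZL)$, which proves $\beta^\star\le\beta_0$.

*The equality.* Suppose that $\beta^\star<\beta_0$, and take $P=P_{\mathsf n}$. Below, weights refer to $\beta_0$, and a series is called *positive* if all its monomials have positive weight. Define
$$W=\mathcal X(tP)-t\,\mathcal XP=\sum_k(x_{k+1}-x_k)t^{k+1}H_k,\qquad V=(\mathcal XP)^{-1}W.$$
By Lemma 3(a), $V=\delta_P^{-1}Y_{tI}-tI$ is $\beta^\star$-admissible. It vanishes at $p=0$, so it is positive. We claim that
$$P^{-1}W=V+(P^{-1}L)\,L^{-1}ZPV\tag{A.3}$$
is positive as well. Since $P^{-1}L$ has entries in $\mathcal O$, it suffices to treat $L^{-1}ZPV$.

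By (A.1) and Lemma 1(b), $L^{-1}W$ is $\beta_0$-admissible. Hence so is
$$L^{-1}PV=(I+L^{-1}ZL)^{-1}L^{-1}W .$$
Let $v$ be the coefficient of $p^q$ in a column of $PV$. There are two cases.

- If $\beta_0q$ is not an integer, then $p^qL^{-1}v$ has no monomial of weight zero. It is therefore positive, and so is $p^qL^{-1}Zv$.
- If $\beta_0q$ is an integer, then $v'=t^{\beta_0q}v$ lies in $\Lambda_0$. It also lies in $t\Lambda$, because $V$ is positive. Applying (A.2) to $v'/t$ gives
$$Z_kv'\in\pi_{k+1}v'+t^{1-\bar\mu_k}\Lambda_0\subset t^{\min\{0,\,1-\bar\mu_k\}}\Lambda_0 .$$
The last exponent exceeds $-\beta_0q_k$, so $p^qL^{-1}Zv$ is again positive.

This proves that (A.3) is positive.

Now let $k$ be the maximizing index in the statement. The matrix $t^{k+1}P^{-1}H_k$ has order exactly $-\mu_k$ in $t$. Otherwise $\mu_{k-1}=\mu_k+1$, and $k-1$ would give a larger ratio. By Lemma 1(b), the $k$th term of $P^{-1}W$ therefore contains the monomial $t^{-\mu_k}p^{q_k}$, of weight zero.

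Another term, with index $l$, can contain this monomial only if $q_l\le q_k$ and $\mu_l\ge\mu_k$. Then $l$ would be a maximizing index with $q_l=q_k$, which is excluded. The monomial thus survives in $P^{-1}W$, contradicting positivity. ∎
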